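# Distribution-Free Sparse Scaffolds for Exact SSE Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** A scaffold is a graph on the observations whose connected subsets are the admissible clusters. Sparse scaffolds were known to preserve a minimum of the sum of squared errors (SSE) on the line, for two clusters in the plane, and asymptotically for fixed $K$ under density bounds. We remove these restrictions. For any $n$ observations in $\mathbb R^d$ and any cluster count or penalty, a deterministic polynomial-time construction gives a graph with $2^{O(d\log d)}n$ edges in which every block of every optimal partition is connected. The size remains linear when only the intrinsic dimension is bounded. In fixed dimension, a second graph with $O(n(\log n)^{(d-1)/(d+1)})$ edges serves all cluster counts and penalties at once. Exponential dependence on dimension is necessary: unless $\mathrm P=\mathrm{NP}$, a polynomial-time construction needs $2^{\Omega(d)}n$ edges to preserve even one optimum. We also show that the Delaunay graph can exclude the unique optimum when $K=3$.

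*Keywords:* Connected partitions; Doubling dimension; $K$-means; Proximity graphs

## 1 Introduction

Minimizing SSE over partitions into $K$ clusters is NP-hard even in the plane (Mahajan et al., 2012). On the line, optimal clusters are intervals of the sorted data (Fisher, 1958). A path with $n-1$ edges, built before any optimization, therefore connects optimal clusters for every data set and every $K$. We ask whether higher dimensions have a graph with the same property.

Raykov and Little (2026) introduced scaffolds to restrict an exact subset dynamic program, and asked how far the restriction can go before the optimum is lost. They proved that the planar Delaunay graph preserves a two-cluster optimum. They also proved that a nearest-neighbour graph with $O(n\log n)$ edges preserves an optimum with probability tending to one, provided $K$ and $d$ are fixed and the sampling density is bounded above and below on a ball. Their discussion leaves open the Delaunay case $K>2$, sparser graphs, and unbounded distributions.

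We show that a linear number of edges suffices in every fixed dimension, with no sampling model, separation condition or bound on $K$ (Theorem 1). A single graph with $o(n\log n)$ edges preserves every optimum for all $K$ simultaneously (Theorem 2). The usual proximity graphs cannot replace these constructions (Proposition 2), and no efficient construction avoids exponential dependence on $d$ unless $\mathrm P=\mathrm{NP}$ (Theorem 3). Together with a randomized variant, the lower bound places the limit of near-linear scaffolds at dimension of order $\log n$.

The argument starts from the exchange of one centre for another, as in the analysis of local search (Kanungo et al., 2004). Tan (2026) and Bai et al. (2026) used such exchanges to obtain subexponential exact algorithms in fixed dimension. The latter also bound the number of observations near the boundary of an optimal cell, a result related to our Lemma 2. Their algorithms enumerate superpolynomially many candidates, whereas a scaffold must be built in polynomial time. Our constructions use the radii and greedy selection of Mettu and Plaxton (2003), with radii in the counting form of Bădoiu et al. (2005), and the cone graphs of Yao (1982).

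## 2 Clustering objectives and stable partitions

Let $V=[n]$, $n\ge2$, index observations $\mathbf x_1,\ldots,\mathbf x_n\in\mathbb R^d$, $d\ge2$, which occupy $n_0$ distinct locations. For a nonempty block $A$ with mean $\boldsymbol\mu_A$, put $\mathrm{SSE}(A)=\sum_{i\in A}\|\mathbf x_i-\boldsymbol\mu_A\|^2$. The fixed-count problem minimizes $\sum_{A\in\ell}\mathrm{SSE}(A)$ over partitions $\ell$ with $K$ blocks. The penalized problem adds $\lambda|\ell|$, where $\lambda>0$, and leaves the count free. We assume $K\le n_0$, since a larger count is solved at zero cost by splitting repeated observations.

A graph $H$ on $V$ *covers* a problem if some optimal partition has $H[A]$ connected for every block $A$. It *fully covers* the problem if this holds for every optimal partition.

Write $B(\mathbf z,r)$ for the closed ball and $N_i(r)$ for the number of observations in $B(\mathbf x_i,r)$, including $i$. Let the integer $\kappa\ge1$ bound the doubling dimension of the data: every subset of diameter at most $u$ splits into at most $2^\kappa$ subsets of diameter at most $u/2$. Volume comparison shows that $\kappa=4d$ is always valid. By iteration, for $0<v\le u$,

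$$\text{a subset of diameter at most }u\text{ splits into at most }(2u/v)^\kappa\text{ parts of diameter at most }v.\tag{1}$$

We use the following constants, without attempting to optimize them:

$$\gamma=\min\{d,\,2\cdot5^\kappa\},\qquad \Gamma=10^5\gamma^4,\qquad \theta=\{144\,\Gamma^3(48\Gamma^2)^\kappa\}^{-1}.$$

For a partition $\ell$, let $\rho(\mathbf z)$ be the distance from $\mathbf z$ to the nearest block mean. Let $\rho_A(\mathbf z)$ be the distance to the nearest mean of a block other than $A$, or $+\infty$ if there is none. The largest gain from adding a centre and the smallest cost of deleting one are

$$G(\ell)=\sup_{\mathbf z}\sum_{i\in V}\{\rho(\mathbf x_i)^2-\|\mathbf x_i-\mathbf z\|^2\}_+,\qquad D(\ell)=\min_{A\in\ell}\sum_{i\in A}\{\rho_A(\mathbf x_i)^2-\rho(\mathbf x_i)^2\}.$$

**Definition 1 (Stable partition).** For $\lambda>0$, a partition is *$\lambda$-stable* if each observation's own mean is a nearest mean and $G(\ell)\le\lambda\le D(\ell)$. It is *stable* if this holds for some $\lambda>0$.

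**Lemma 1 (Stability of optima).** *Every penalized optimum is $\lambda$-stable for its penalty $\lambda$, and every fixed-count optimum is stable.*

For a block $A$ of a $\lambda$-stable partition, define its scale, separation and open cell by

$$s_A=\sqrt{\lambda/|A|},\qquad \delta_A=\rho_A(\boldsymbol\mu_A),\qquad U_A=\{\mathbf z:\|\mathbf z-\boldsymbol\mu_A\|<\rho_A(\mathbf z)\}.$$

Every observation in $U_A$ belongs to $A$. The cell contains the open ball of radius $\delta_A/2$ about $\boldsymbol\mu_A$, but that ball may contain no observations. The next result takes the place of a lower density bound.

**Lemma 2 (Interior core of a block).** *Every block $A$ of a $\lambda$-stable partition has a subset $A^\circ$ with $|A^\circ|\ge|A|/\Gamma$ such that, for all $i\in A^\circ$,*

$$\|\mathbf x_i-\boldsymbol\mu_A\|\le\Gamma s_A,\qquad B(\mathbf x_i,\delta_A/\Gamma)\subseteq U_A.$$

If nearly all members lay close to the cell boundary, deleting their centre would be cheap. Distant members cannot make up the difference, because the gain bound limits their number. Appendix A proves both lemmas.

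## 3 Exact scaffolds of linear size

### 3.1 Hubs and their neighbourhoods

For $\tau>0$, define $r_\tau(i)=\min\{r>0:r^2N_i(r)\ge\tau\}$. Visit the observations in nondecreasing order of $r_\tau$. Accept $i$ if $\|\mathbf x_i-\mathbf x_h\|>6\{r_\tau(i)+r_\tau(h)\}$ for every previously accepted $h$. The accepted observations form the set $P(\tau)$ of *hubs*.

For $\sigma\ge\tau$, the scaffold $H(\tau,\sigma)$ joins $i$ to each hub $h\in P(\tau)\setminus\{i\}$ satisfying

$$r_\tau(h)\le r_\sigma(i),\qquad \|\mathbf x_i-\mathbf x_h\|\le17\Gamma\,r_\sigma(i).\tag{2}$$

**Lemma 3 (Coverage and size of the hub scaffold).** *The graph $H(\tau,\sigma)$ has at most $6(272\Gamma)^\kappa(\sigma/\tau)n$ edges. If $\ell$ is $\lambda$-stable and $\tau\le\theta\lambda$, every block contains a member of $P(\tau)$. If also $\lambda\le\sigma$, this member can be chosen adjacent to all the others in its block.*

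### 3.2 Calibration to a fixed cluster count

At fixed $K$, the stability parameter belongs to the unknown optimum, which need not minimize any penalized criterion. Counting hubs nevertheless determines this parameter up to a constant factor.

**Lemma 4 (Calibration).** *Suppose $K\ge2$ and $|P(\tau_0)|\ge K>|P(2\tau_0)|$. Then every stable partition with $K$ blocks is $\lambda$-stable for some $\lambda\in[\tau_0,2\tau_0/\theta]$.*

**Algorithm 1** (Hub scaffold)

1. Compute and sort the distances from each observation.
2. Given a penalty $\lambda$, return $H(\theta\lambda,\lambda)$.
3. Given $K=1$, return a spanning star.
4. Given $K\ge2$, find a power of two $\tau_0$ with $|P(\tau_0)|\ge K>|P(2\tau_0)|$ by bisection on its exponent. Return $H(\theta\tau_0,2\tau_0/\theta)$.

**Theorem 1 (Distribution-free exact coverage).** *For arbitrary observations and any count $K\le n_0$ or penalty $\lambda>0$, Algorithm 1 returns a fully covering scaffold $H$ with*

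$$|E(H)|\le(2\gamma)^{O(\kappa)}\,n.$$

*Every block of every optimum contains an observation adjacent to all its other members. The algorithm uses $O\{n^2(d+\log n+\log\log(2+\Xi))\}$ operations, where $\Xi$ is the ratio of the largest to the smallest positive distance, and runs in polynomial time on rational input.*

Taking $\kappa=4d$ gives $2^{O(d\log d)}n$ edges. The bound is also at most $2^{O(\kappa^2)}n$ in any ambient dimension. Since a covering scaffold needs at least $n-K$ edges, the order in $n$ cannot be improved.

Random hubs give single-exponential dependence on dimension at the cost of a logarithm.

**Proposition 1 (Randomized hubs).** *For any count or penalty, a randomized polynomial-time algorithm returns, with probability at least $1-1/n$, a covering scaffold with at most $2^{O(\kappa)}n\log n$ edges.*

Appendix B contains the proofs for this section.

## 4 One scaffold for every cluster count

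The hub scaffold depends on $K$ or $\lambda$. To remove this dependence we use cones, since one edge in a given direction can serve many scales. In this section $d$ is fixed, $\kappa=4d$, and implied constants may depend on $d$.

For each power of two $L\ge2$, partition the surface of $[-1,1]^d$ into grid cells of side $1/(dL)$ and take the cones over these cells, without the origin. There are $O(L^{d-1})$ cones. Unit vectors in one cone differ by at most $1/L$, and a set of unit vectors of diameter $O(1/L)$ meets $O(1)$ cones. For such a cone $C$, the *level-$L$ edge* from $i$ joins $i$ to a nearest observation in $\mathbf x_i+C$, with ties resolved by index.

Put $\beta=9\Gamma^2$. For $r\in2^{\mathbb Z}$, call $(k,r)$ a *growth pair* if $N_k(\beta r)\ge2N_k(r)$. Let $W_j(r)$ count the growth pairs $(k,r)$ with $\mathbf x_k\in B(\mathbf x_j,\beta r)$. Let $L_0$ be the least power of two that is at least $4\beta$. The scaffold $H_*$ contains:

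- a path through each group of coincident observations;
- every level-$L_0$ edge;
- for $L>L_0$, the level-$L$ edge from $i$ in the cone containing $\mathbf x_j-\mathbf x_i$, whenever some $r\in2^{\mathbb Z}$ satisfies

$$Lr/2<\|\mathbf x_i-\mathbf x_j\|\le Lr,\qquad W_j(r)\ge\Gamma^{-4}L^2N_i(Lr/12).\tag{3}$$

A narrow cone is thus used only when an observation in a sparse region faces a much heavier group that could lie in a thin cell.

**Theorem 2 (Simultaneous coverage).** *For arbitrary observations, $H_*$ can be constructed in polynomial time and has*

$$|E(H_*)|=O\big(n(\log n)^{(d-1)/(d+1)}\big).$$

*Every block of every stable partition is connected in $H_*$. Hence $H_*$ fully covers the problems for all $K\le n_0$ and all $\lambda>0$.*

**Corollary 1 (Bounded sampling densities).** *If the observations are independent draws from a density supported on a ball, and bounded above and away from zero there, then $\mathbb E|E(H_*)|=O(n)$. The constant depends on $d$ and the density bounds.*

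This is the sampling model of Raykov and Little (2026, Corollary 1). Coverage now holds for every sample and every $K$, and the model is used only to count edges. Appendix C proves both statements.

## 5 Limits of sparse coverage

### 5.1 Planar proximity graphs

**Proposition 2 (Failure of Delaunay coverage at $K=3$).** *For every multiple $n$ of 12, there are $n$ planar observations in general position whose three-cluster optimum is unique and is not covered by the union of the Delaunay graph and the $q$-nearest-neighbour graph, for any $q<n/12$.*

The two-cluster theorem of Raykov and Little therefore does not extend to three clusters. The example also excludes the Gabriel graph, the relative-neighbourhood graph and the minimum spanning tree, which are Delaunay subgraphs (Appendix D.1).

### 5.2 Dependence on dimension

A spanning forest of an optimal partition is always a covering scaffold, so lower bounds for preserving one optimum must be computational.

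**Theorem 3 (Exponential dependence on dimension).** *There are absolute constants $c>0$ and $d_0$ with the following properties.*

*(a) For infinitely many $n$, there are $n$ observations in dimension $O(\log n)$ and a count $K$ for which every fully covering scaffold has at least $cn^2$ edges.*

*(b) Fix $d\ge d_0$. If a deterministic polynomial-time algorithm, given rational observations in $\mathbb R^d$ and $K$, always returns a covering scaffold with fewer than $2^{cd}n$ edges, then $\mathrm P=\mathrm{NP}$.*

*(c) Fix $0<\varepsilon\le1$. Suppose that on all sufficiently large inputs with $d\le\varepsilon\log n$, a randomized polynomial-time algorithm returns a covering scaffold with fewer than $n^{1+c\varepsilon}$ edges, with probability at least $1-1/n$. Then $\mathrm{NP}=\mathrm{RP}$.*

By Proposition 1, $n^{1+o(1)}$ edges suffice whenever $d=o(\log n)$. Part (c) shows that this range cannot be extended to any fixed multiple of $\log n$ unless $\mathrm{NP}=\mathrm{RP}$.

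The proof in Appendix D.2 encodes many Boolean formulas in one data set, so that a missing edge allows one formula to be discarded. This use of self-reducibility follows the theory of membership-comparable sets (Ogihara, 1995). Realizing a graph by distances between codewords is also an established technique; see Karthik C. S. and Manurangsi (2020).

## 6 Discussion

Optimality alone supplies enough geometric regularity for sparse coverage. Every optimal block has a fixed fraction of its members well inside its cell, and neighbour counts locate them without knowledge of the centres. Heavy tails, outliers and cluster counts growing with $n$ need no separate treatment. The constructions also retain every stable local optimum.

A connected $K$-partition is determined by a spanning forest. A scaffold with $Cn$ edges therefore admits at most $\binom{Cn}{n-K}\le(eC)^n$ such partitions, for every $K$. This does not make subset dynamic programming polynomial, and we claim no improvement on the running time of Bai et al. (2026). Our constants are also too large for direct use in practice.

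Two quantitative questions remain. The number of edges per observation needed at fixed $K$ lies between $2^{\Omega(d)}$ and $2^{O(d\log d)}$, and we do not know whether the logarithmic factor in Theorem 2 is necessary.

## Appendix A. Proofs for stable partitions

### A.1 Proof of Lemma 1

Any $k$ centres give, by nearest-centre assignment, a partition with at most $k$ blocks whose SSE is at most their assignment cost. Splitting blocks does not increase SSE. Hence an optimum of either problem assigns each observation to a nearest mean. For a penalized optimum, adding a centre cannot save more than $\lambda$, and deleting one cannot cost less than $\lambda$.

At fixed $K\ge2$, delete $\boldsymbol\mu_A$ and then add $\mathbf z$. The deletion costs the sum over $A$ in the definition of $D$. Since $\rho_A\ge\rho$, the addition saves at least the sum at $\mathbf z$ in the definition of $G$. Optimality gives $G\le D$. If $K<n_0$, the SSE is positive and so $G>0$. If $K=n_0$, the blocks are the groups of coincident observations and $D>0$. In both cases $\lambda=D$ is admissible. For $K=1$, $G$ is finite and $D=+\infty$. ∎

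### A.2 Three estimates

The first estimate uses only $G\le\lambda$. If $\rho(\mathbf x_i)\ge3t>0$, a new centre at $\mathbf x_i$ saves at least $4t^2-t^2$ for each observation within distance $t$. Thus

$$\rho(\mathbf x_i)\ge3t\quad\Longrightarrow\quad N_i(t)\le\lambda/(3t^2).\tag{4}$$

Now let $A$ be a block of a $\lambda$-stable partition. If $\delta_A$ is finite, moving all of $A$ to the nearest other mean costs $|A|\delta_A^2$, which is at least $D\ge\lambda$. Hence

$$s_A\le\delta_A.\tag{5}$$

Finally, for $t>0$,

$$\#\{i\in A:\|\mathbf x_i-\boldsymbol\mu_A\|\ge t\}\le2\gamma^2\lambda/t^2.\tag{6}$$

Each observation counted in (6) has $\langle\mathbf x_i-\boldsymbol\mu_A,\mathbf e\rangle\ge t/\sqrt d$ for one of the $2d$ signed coordinate vectors $\mathbf e$. A centre at $\boldsymbol\mu_A+t\mathbf e/\sqrt d$ saves at least $t^2/d$ for each such observation, so the count is at most $2d^2\lambda/t^2$. Alternatively, by (1), the members at distance in $[t,2t)$ split into at most $24^\kappa$ parts of diameter at most $t/3$. Each part has at most $3\lambda/t^2$ members by (4). Summing over $t,2t,4t,\ldots$ gives $4\cdot24^\kappa\lambda/t^2$. These two bounds prove (6).

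In particular, at least half of $A$ lies at distance less than $2\gamma s_A$ from $\boldsymbol\mu_A$. Call this subset the *inner part* of $A$.

### A.3 Proof of Lemma 2

Write $m=|A|$, $s=s_A$ and $\delta=\delta_A$. If $\delta\ge8\gamma s$, the inner part lies within $\delta/4$ of the mean and can serve as $A^\circ$.

Suppose $\delta<8\gamma s$, and put $t=384\gamma^3s>\delta$. For $i\in A$, write $\rho_i=\|\mathbf x_i-\boldsymbol\mu_A\|$ and $g_i=\rho_A(\mathbf x_i)^2-\rho_i^2$. Stability and $\rho_A(\mathbf x_i)\le\rho_i+\delta$ give

$$\sum_{i\in A}g_i\ge\lambda,\qquad 0\le g_i\le3\delta\max\{\rho_i,t\}.$$

By (6),

$$\sum_{i\in A:\rho_i>t}\rho_i\le\frac{2\gamma^2\lambda}{t}+\int_t^\infty\frac{2\gamma^2\lambda}{u^2}\,du=\frac{4\gamma^2\lambda}{t}.$$

Members with $\rho_i>t$ therefore contribute at most $12\delta\gamma^2\lambda/t\le\lambda/4$ to $\sum g_i$. Those with $g_i<s^2/4$ contribute at most $ms^2/4=\lambda/4$. The set

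$$A^\circ=\{i\in A:\rho_i\le t,\ g_i\ge s^2/4\}$$

thus contributes at least $\lambda/2$. Each of its terms is at most $3\delta t\le9216\gamma^4s^2$, so $|A^\circ|\ge m/(18432\gamma^4)\ge m/\Gamma$.

For $i\in A^\circ$ we have $\rho_i\le t\le\Gamma s$ and

$$\rho_A(\mathbf x_i)-\rho_i=\frac{g_i}{\rho_A(\mathbf x_i)+\rho_i}\ge\frac{s^2}{12t}>\frac{\delta}{36864\gamma^4}>\frac{2\delta}{\Gamma}.$$

Both distances are 1-Lipschitz, so $B(\mathbf x_i,\delta/\Gamma)\subseteq U_A$. ∎

## Appendix B. Proofs for hub scaffolds

The greedy rule has two immediate properties. The balls $B(\mathbf x_h,6r_\tau(h))$, $h\in P(\tau)$, are disjoint. Also, every $i$ has a hub $h$ with

$$r_\tau(h)\le r_\tau(i),\qquad\|\mathbf x_i-\mathbf x_h\|\le12r_\tau(i).\tag{7}$$

Write $R_i=r_\sigma(i)$. If $R_i\ge t$, then $N_i(t/2)<4\sigma/t^2$. Applying (1) with parts of diameter $t/2$ gives, for any $\mathbf z$ and $a\ge1$,

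$$\#\{i:R_i\ge t,\ \|\mathbf x_i-\mathbf z\|\le at\}\le4(8a)^\kappa\sigma/t^2.\tag{8}$$

### B.1 Proof of Lemma 3

*Size.* Fix a hub $h$ and put $r=r_\tau(h)$. Group the observations satisfying (2) by $t\le R_i<2t$, for $t=r,2r,4r,\ldots$. By (8) with $a=34\Gamma$, their number is at most

$$6(272\Gamma)^\kappa\sigma/r^2\le6(272\Gamma)^\kappa(\sigma/\tau)N_h(r).$$

The hub balls are disjoint, so the counts $N_h(r_\tau(h))$ sum to at most $n$.

*A hub in each block.* The core $A^\circ$ has diameter at most $2\Gamma s_A$. Split it into at most $(48\Gamma^2)^\kappa$ parts of diameter at most $v=s_A/(12\Gamma)$. For $i$ in a largest part,

$$v^2N_i(v)\ge\frac{s_A^2}{144\Gamma^2}\cdot\frac{|A|}{\Gamma(48\Gamma^2)^\kappa}=\theta\lambda\ge\tau.$$

Hence $r_\tau(i)\le v$. By (7) and (5), there is a hub $h$ with $r_\tau(h)\le v$ and $\|\mathbf x_h-\mathbf x_i\|\le s_A/\Gamma\le\delta_A/\Gamma$. Lemma 2 gives $h\in A$ and $\|\mathbf x_h-\boldsymbol\mu_A\|\le2\Gamma s_A$.

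*Adjacency.* If $\sigma\ge\lambda$, every $j\in A$ satisfies

$$\|\mathbf x_j-\boldsymbol\mu_A\|<3R_j,\qquad s_A\le8R_j.\tag{9}$$

The first inequality follows from (4), because $R_j^2N_j(R_j)\ge\lambda$. The second follows from (5) if $\delta_A\le8R_j$. Otherwise $B(\mathbf x_j,R_j)\subseteq B(\boldsymbol\mu_A,4R_j)\subseteq U_A$, so $|A|\ge N_j(R_j)\ge\lambda/R_j^2$ and $s_A\le R_j$.

Consequently $r_\tau(h)\le v\le R_j$ and $\|\mathbf x_j-\mathbf x_h\|\le3R_j+16\Gamma R_j\le17\Gamma R_j$, which is (2). ∎

### B.2 Proof of Lemma 4

A stable partition with $K\ge2$ is $\lambda$-stable for $\lambda=D$. If $\theta D\ge2\tau_0$, Lemma 3 places a member of $P(2\tau_0)$ in each of its $K$ blocks, contrary to the hypothesis. Thus $D<2\tau_0/\theta$.

It remains to show $D\ge\tau_0$. This is clear if $G\ge\tau_0$. Otherwise (4) applies with $\lambda=\tau_0$. Writing $r_h=r_{\tau_0}(h)$, it shows that every $h\in P(\tau_0)$ has a mean within distance $3r_h$. There are at least $K$ disjoint balls $B(\mathbf x_h,6r_h)$ and only $K$ means. Each ball therefore contains exactly one mean, and each mean lies in one ball.

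Let $h$ correspond to $A$. Observations in $B(\mathbf x_h,r_h)$ are within $4r_h$ of $\boldsymbol\mu_A$ and more than $5r_h$ from every other mean. They belong to $A$ and contribute at least $9r_h^2N_h(r_h)\ge\tau_0$ to its deletion cost. This holds for every block, so $D\ge\tau_0$. ∎

### B.3 Proof of Theorem 1

Coverage and the edge bound follow from Lemmas 1, 3 and 4, since $\sigma/\tau\le2/\theta^2=(2\gamma)^{O(\kappa)}$.

Let $u_-$ and $u_+$ be the smallest and largest positive distances. We have $\sqrt{\tau/n}\le r_\tau(i)\le\sqrt\tau$. Thus $|P(\tau)|=n_0\ge K$ for $\tau<(u_-/12)^2$, and $|P(\tau)|=1$ for $\tau\ge nu_+^2$. Bisection maintains a lower exponent with at least $K$ hubs and an upper exponent with fewer. It reaches consecutive exponents in $O(\log\log(2n\Xi))$ steps, and does not require $|P(\tau)|$ to be monotone.

If $0=u_{i,1}\le\cdots\le u_{i,n}$ are the distances from $i$, then $r_\tau(i)^2=\min_k\max\{u_{i,k}^2,\tau/k\}$. Each step therefore takes $O(n^2)$ operations. On rational input the squared radii are rational, and every comparison is decided by at most two squarings. ∎

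### B.4 Proof of Proposition 1

The case $K=1$ is trivial. Fix a $\lambda$-stable optimum and first suppose $\lambda\le\sigma\le2\lambda$. Sample each $h$ independently with probability $p_h=\min\{1,1280R_h^2\log n/\sigma\}$. Join $i$ to a sampled $h$ if

$$R_h\le20\gamma R_i,\qquad\|\mathbf x_i-\mathbf x_h\|\le3(R_i+R_h).$$

By (9), $p_h\ge\min\{1,10\log n/|A|\}$ for $h\in A$. The inner part of $A$ therefore contains a sampled $h$, except with probability at most $n^{-5}$. For this $h$ and any $i\in A$, (9) gives the distance condition. It also gives

$$R_h\le R_i+\|\mathbf x_i-\mathbf x_h\|\le4R_i+2\gamma s_A\le20\gamma R_i.$$

All blocks are thus connected with probability at least $1-n^{-4}$.

To count edges, apply (8) with $a=12$ to dyadic ranges of the larger radius. A given $h$ has at most $6\cdot96^\kappa\sigma/R_h^2$ eligible partners with $R_i\ge R_h$, contributing $O(96^\kappa\log n)$ expected edges. For a given $i$, partners with $R_i<R_h\le20\gamma R_i$ fall into $O(\log2\gamma)=O(\kappa)$ ranges $[t,2t)$. Each range has $O(96^\kappa\sigma/t^2)$ partners, sampled with probability $O(t^2\log n/\sigma)$. The expected size is therefore $2^{O(\kappa)}n\log n$.

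For a penalty, take $\sigma=\lambda$. At fixed $K$, take the union over the $O(\kappa^2)$ powers of two $\sigma\in[\tau_0,4\tau_0/\theta]$; Lemma 4 shows that one is suitable. Finally, keep the sparsest of $\lceil\log_2 2n\rceil$ independent trials. By Markov's inequality it exceeds twice the expected size with probability at most $1/(2n)$. Some trial fails to cover with probability at most $1/(2n)$. ∎

## Appendix C. Proofs for simultaneous coverage

### C.1 Proof of Theorem 2

Condition (3) forces $L^2\le\Gamma^4n$, and $(i,j,L)$ determines $r$. The construction is therefore polynomial.

*Growth near a core.* Let $A$ be a block of a $\lambda$-stable partition with at least two blocks. Put $\delta=\delta_A$, fix $j\in A^\circ$, and choose $r\in2^{\mathbb Z}$ with $\delta/(4\Gamma)<r\le\delta/(2\Gamma)$. We claim that

$$W_j(r)\ge\lambda/(\Gamma\delta^2).\tag{10}$$

Let $A'$ be a block whose mean is at distance $\delta$ from $\boldsymbol\mu_A$. By (5), $s_A$ and $s_{A'}$ are at most $\delta$, so both blocks have at least $\lambda/\delta^2$ members. Hence $A^\circ$ and the inner part of $A'$ each have at least $\lambda/(\Gamma\delta^2)$ members, all in $B(\boldsymbol\mu_A,\Gamma\delta)$.

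Form $\lceil\lambda/(\Gamma\delta^2)\rceil$ disjoint pairs $(k,k')$, with $k$ from the first set and $k'$ from the second. By Lemma 2,

$$2r\le\delta/\Gamma<\|\mathbf x_k-\mathbf x_{k'}\|\le2\Gamma\delta<8\Gamma^2r.$$

The radius-$r$ balls about $\mathbf x_k$ and $\mathbf x_{k'}$ are disjoint, and both lie in the radius-$\beta r$ ball about either point. The member with the smaller radius-$r$ count therefore forms a growth pair with $r$. It lies within $2\Gamma\delta\le\beta r$ of $\mathbf x_j$. This proves (10).

*The required edge is present.* Take $i\in A$ with $u=\|\mathbf x_j-\mathbf x_i\|>0$. If $u\le L_0r$, put $L=L_0$. Otherwise choose the level $L>L_0$ with $Lr/2<u\le Lr$. In that case

$$\rho(\mathbf x_i)\ge u-\Gamma\delta\ge Lr/2-4\Gamma^2r\ge Lr/4.$$

By (4), $N_i(Lr/12)\le48\lambda/(Lr)^2$. By (10),

$$W_j(r)\ge\frac{\lambda}{16\Gamma^3r^2}\ge\frac{L^2N_i(Lr/12)}{768\Gamma^3},$$

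so (3) holds. In either case $u\le Lr$, and $H_*$ contains the level-$L$ edge $\{i,i'\}$ in the cone containing $\mathbf x_j-\mathbf x_i$.

*The edge stays in the block.* Write $\mathbf x_j=\mathbf x_i+u\mathbf e$ and $\mathbf x_{i'}=\mathbf x_i+u'\mathbf e'$ with unit vectors $\mathbf e,\mathbf e'$. Then $0<u'\le u$ and $\|\mathbf e-\mathbf e'\|\le1/L$. The point $\mathbf x_i+u\mathbf e'$ is within $r$ of $\mathbf x_j$ and hence lies in $U_A$. The affine inequalities defining $U_A$ hold strictly there and weakly at $\mathbf x_i$, so they hold strictly at $\mathbf x_{i'}$. Thus $i'\in A$, and

$$\|\mathbf x_{i'}-\mathbf x_j\|\le u'/L+(u-u')<u.$$

Repeating the step reaches the location $\mathbf x_j$. All observations there belong to $A$ and are joined by a path, so $H_*[A]$ is connected. For a one-block partition, the same descent works with any $j$ and level-$L_0$ edges.

*Size.* Each observation belongs to $O(\log n)$ growth pairs, since its neighbour count doubles across each of a sequence of growth scales separated by factors of at least $\beta$. There are thus $O(n\log n)$ growth pairs.

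Fix $L>L_0$. For each selected pair $(i,C)$, choose one witness $(j,r)$ in (3) and spread a unit charge equally over the growth pairs counted by $W_j(r)$. Each receives at most $\Gamma^4/\{L^2N_i(Lr/12)\}$.

If $(i,C)$ charges $(k,r)$, then $Lr/4\le\|\mathbf x_i-\mathbf x_k\|\le2Lr$ and $\mathbf x_i+C$ meets $B(\mathbf x_k,\beta r)$. For given $i,k,r$, this leaves $O(1)$ cones. The observations within $2Lr$ of $\mathbf x_k$ split into $O(1)$ parts of diameter at most $Lr/12$, and on each part $\sum_i1/N_i(Lr/12)\le1$. Each growth pair therefore receives total charge $O(L^{-2})$.

Level $L$ consequently has $O(n\min\{L^{d-1},L^{-2}\log n\})$ edges. The sum over powers of two is geometric on either side of $L=(\log n)^{1/(d+1)}$ and gives the stated bound. The remaining edges number $O(n)$. ∎

### C.2 Proof of Corollary 1

Constants here may depend on the density bounds. Condition on $\mathbf x_i$ and let $L\ge2\Gamma^4$ be sufficiently large. In (3), $Lr$ is at most twice the diameter of the support. For each such $r$, choose $O(L^d)$ balls of radius $2\beta r$ so that every ball of radius $\beta r$ centred within $Lr$ of $\mathbf x_i$ lies in one of them. If (3) holds, one of these balls contains $Y\ge L\,N_i(Lr/12)$ observations other than $i$.

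Put $y=(n-1)(Lr)^d$. Each $Y$ is binomial with mean at most $C_1y/L^d$, and $N_i(Lr/12)-1$ is binomial with mean at least $c_1y$. We use the Chernoff bound $\mathbb P(Y\ge t)\le(e\,\mathbb EY/t)^t$.

For $y\le L$, it gives $\mathbb P(Y\ge L)\le(eC_1y/L^{d+1})^L$. For $y>L$,

$$\mathbb P\{N_i(Lr/12)\le c_1y/2\}\le e^{-c_1y/8},\qquad\mathbb P(Y\ge Lc_1y/2)\le e^{-y}.$$

The values of $y$ form a geometric sequence. Summing over these values and the balls shows that $i$ selects a level-$L$ edge with probability $O(L^de^{-c_2L})$ for some $c_2>0$. After multiplication by $O(L^{d-1})$ cones this is summable over $L$. The finitely many smaller levels contribute $O(n)$ edges. ∎

## Appendix D. Lower-bound proofs

### D.1 Proof of Proposition 2

Let $n=12w$. Place $w$ observations at each of $\mathbf a_\pm=(\pm1,0)$ and $\mathbf g_\pm=(0,\pm0.9)$, and $4w$ at each of $\mathbf p_\pm=(0,\pm1.5)$.

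An optimum does not split a location. Its means are distinct by (5), so a split location would be at the same positive distance from two of them. Moving one copy and recentring would then strictly reduce SSE.

The partition $\{\mathbf a_+,\mathbf a_-\},\{\mathbf g_+,\mathbf p_+\},\{\mathbf g_-,\mathbf p_-\}$ costs $(2+2\cdot0.288)w=2.576w$. A block containing $\mathbf p_+$ together with $\mathbf a_\pm$, $\mathbf g_-$ or $\mathbf p_-$ costs at least $2.6w$, $4.608w$ or $18w$, respectively, and symmetrically for $\mathbf p_-$. An optimum therefore separates $\mathbf p_+$ from $\mathbf p_-$ and puts both $\mathbf a_\pm$ in the third block. Moving one or both of $\mathbf g_\pm$ into that block gives total cost $2.828w$ or $3.62w$. The optimum is thus unique, and remains so after a sufficiently small perturbation to general position.

Consider a disc with one observation from each of the groups $\mathbf a_+$ and $\mathbf a_-$ on its boundary. It contains one of the two half-discs having that chord as diameter. It therefore contains the group $\mathbf g_+$ or $\mathbf g_-$ in its interior, so no Delaunay edge joins $\mathbf a_+$ to $\mathbf a_-$. For $q<w$, all nearest-neighbour edges stay within the six groups. The block $\{\mathbf a_+,\mathbf a_-\}$ is disconnected. ∎

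### D.2 Proof of Theorem 3

All implied constants in this subsection are absolute. Let $N\ge2$, and let $\psi_{ij}$, $i,j\in[N]$, be Boolean formulas on disjoint variables, each of size at most $s$.

**A formula on a grid.** Say that $(y_1,\ldots,y_{N-1})$ *encodes* $i$ if $y_k$ is true exactly for $k<i$. The usual conversion of circuits to clauses gives a formula $\Phi$ of size $O(N^2s)$, with at most three literals per clause and distinguished variables $y_{0,k},z_{0,k}$, $k<N$. An assignment to these variables encoding $(i,j)$ extends to a satisfying assignment of $\Phi$ exactly when $\psi_{ij}$ is satisfiable.

To *link* two variables $u,v$, add the clauses $(\neg u\vee v)$ and $(u\vee\neg v)$ at the site of $u$. Lay out $\Phi$ on $\mathbb Z^2$ as follows. The distinguished variables share row 0, and each other variable has its own row $1,2,\ldots$. If $\Phi$ has $m_\Phi$ clauses, replace each variable by a linked chain of copies in columns $0,\ldots,m_\Phi$ of its row. Place clause $k$ at $(k,-1)$, and bring each of its variables there along a linked chain of fresh copies in column $k$. Variables and clauses are called *items*.

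Add $M$ *panels* at the sites $(-t,0)$, $t\in[M]$. Panel $t$ has variables $y_{t,k},z_{t,k}$, linked to $y_{t-1,k},z_{t-1,k}$, where index 0 denotes the copies in column 0. It also has $2N$ clauses, called *ports*:

$$a_{t,i}=(\neg y_{t,i-1}\vee y_{t,i}),\qquad b_{t,j}=(\neg z_{t,j-1}\vee z_{t,j}),\qquad i,j\in[N].$$

Literals with second index $0$ or $N$ are omitted. Every assignment falsifies at least one $a$-port of each panel, and falsifies only $a_{t,i}$ precisely when $y_{t,\cdot}$ encodes $i$. The same holds for the $b$-ports.

Two items are *related* if they are a variable and a clause containing it, or two clauses sharing a variable. Two clauses *clash* if they contain opposite literals. Related items that do not clash are *compatible*. A pair is *distant* if it clashes, or if it is unrelated and does not consist of two ports of one panel.

Each variable occurs in at most six clauses, so each item is related to at most 18 others, all at sites within distance 2. Each site holds $O(N)$ items. Clauses sharing a literal are compatible: two clauses share at most one variable, except for the two clauses of a link, which share no literal.

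**Lemma 5 (Euclidean realization).** *Put $\Lambda=10^5$. In polynomial time one can find rational points $\mathbf x_u$ in dimension $O(\log N)$, one per item, and $E>0$, such that $w(u,v)=\|\mathbf x_u-\mathbf x_v\|^2-E$ is nonnegative for $u\ne v$ and satisfies:*

- *$w=0$ on compatible pairs;*
- *$w(a_{t,i},b_{t,j})=2$ for all $t,i,j$;*
- *$w\ge\Lambda$ on distant pairs.*

*Proof.* Let $\mathbf p_u$ be the site of $u$. Put $\chi_u=0$ for ports and $\chi_u=1$ otherwise, and define the even integer

$$w_0(u,v)=2+\Lambda(\chi_u+\chi_v)+\Lambda^2\|\mathbf p_u-\mathbf p_v\|^2.$$

Give each compatible pair $w_0(u,v)/2$ shared tokens, held with equal signs. Give each clashing pair $\Lambda/2$ shared tokens, held with opposite signs. No item holds more than an absolute constant $S$ of them. Add private tokens until $u$ holds exactly $S+\Lambda\chi_u$, and put $S'=S+\Lambda$.

Colour the tokens greedily with $O(1)$ colours, so that distinct tokens held by the same item or by related items have different colours. No token is held by both an $a$-port and a $b$-port, so we may also give these two classes disjoint palettes. Each colour receives its own coordinate subspace $\mathbb R^\nu$.

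Call two tokens *near* if they have holders whose sites are within distance $S'$. Each token is near $O(N)$ others. For a perfect square $\nu=O(\log N)$, Hoeffding's inequality and greedy selection from $\{\pm\nu^{-1/2}\}^\nu$ give any required $O(N)$ unit vectors whose pairwise inner products are at most $1/S'^2$ in absolute value. This takes time $N^{O(1)}$. Assign these vectors greedily to the tokens, in the subspaces of their colours, so that near tokens receive different vectors.

Let $\boldsymbol\xi_u$ be the signed sum of the vectors held by $u$, so that $\|\boldsymbol\xi_u\|^2=S+\Lambda\chi_u$. Put $\mathbf x_u=(\boldsymbol\xi_u,\Lambda\mathbf p_u)$ and $E=2S-2$. Then

$$w(u,v)=w_0(u,v)-2\langle\boldsymbol\xi_u,\boldsymbol\xi_v\rangle.$$

The inner product equals $w_0/2$ for compatible pairs, $-\Lambda/2$ for clashing pairs, and zero between an $a$-port and a $b$-port. For unrelated items with sites within distance $S'$, it is at most one in absolute value. Then $w\ge w_0-2\ge0$, and $w\ge\Lambda$ unless both items are ports of one panel. For sites further apart, $w\ge\Lambda^2S'^2-2S'\ge\Lambda$. ∎

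Let $n_{\rm v}$ be the total number of variables, and take $K=n_{\rm v}+M$. The pairwise formula for SSE gives

$$\mathrm{SSE}(A)=\frac{E(|A|-1)}2+\operatorname{ex}(A),\qquad\operatorname{ex}(A)=\frac1{|A|}\sum_{\{u,v\}\subseteq A}w(u,v)\ge0.$$

Minimizing SSE at fixed $K$ is therefore the same as minimizing total excess.

**Lemma 6 (Optimal partitions of the construction).** *Every $K$-partition has total excess at least $M$. If $\psi_{ij}$ is satisfiable, equality is attained by a partition containing the blocks $\{a_{t,i},b_{t,j}\}$ for all $t\in[M]$. Conversely, every partition attaining equality contains these blocks for some satisfiable $\psi_{ij}$.*

*Proof.* Suppose $\psi_{ij}$ is satisfiable. Choose an assignment satisfying $\Phi$ and the links, with every panel encoding $(i,j)$. Put each satisfied clause in the block of a variable that satisfies it. All pairs within these $n_{\rm v}$ blocks are compatible. The remaining items form the $M$ blocks $\{a_{t,i},b_{t,j}\}$, each of excess one.

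Now take any $K$-partition. A *port block* consists only of ports from one panel. A block is *bad* if it contains a distant pair and is not a port block. For a bad block of size $m$, set aside a largest group of its ports from a single panel, possibly empty, and let $f\ge1$ count the remaining members. We claim that its excess is at least $10f$.

If $m\le76$, the excess is at least $\Lambda/76\ge10f$. If $m>76$, each of the $f$ members is distant from at least $m-19-m/2\ge m/4$ others. Indeed, it has at most 18 related items, and if it is a port, its panel supplies at most $m/2$ of the ports in the block. The excess is then at least $\Lambda f/8\ge10f$.

Let $F$ be the sum of $f$ over the bad blocks. Bad blocks contain at most $F$ variables, and every other block contains at most one. At most $M+F$ blocks are therefore free of variables. Call a panel *clean* if none of its variables or ports lies in a bad block. A bad block meets at most $f+1\le2f$ panels, so at least $M-2F$ panels are clean.

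If a variable lies in a block that is not bad, the other members of that block are clauses containing it with a common sign. Give the variable a value satisfying them. In each clean panel, choose a falsified $a$-port and a falsified $b$-port. Their blocks are not bad, contain no variable, and contain no ports of another panel.

Let $M_1$ count the clean panels whose two chosen ports share a block, and let $M_2$ count the other clean panels. Then

$$M_1+M_2\ge M-2F,\qquad M_1+2M_2\le M+F,$$

and hence $M_1\ge M-5F$.

No item is related to both an $a$-port and a $b$-port, so each shared block is a port block. If it has size $m$, it contains at least $m-1$ pairs of opposite types. Its excess is at least $2(m-1)/m\ge1$, with equality only for $m=2$. The total excess is thus at least $M_1+10F\ge M+5F$.

If the total equals $M$, then $F=0$ and $M_1=M$, and the variable-free blocks are exactly the $M$ chosen pairs. Every other clause is satisfied. Each panel therefore encodes a pair $(i,j)$, the links make these pairs equal, and satisfaction of $\Phi$ shows that $\psi_{ij}$ is satisfiable. ∎

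**Part (a).** Let all $\psi_{ij}$ be trivially true, so that $\Phi$ may have no clauses, and take $M=1$. Then $n=\Theta(N)$. By Lemma 6, each of the $N^2$ pairs $\{a_{1,i},b_{1,j}\}$ is a block of an optimum and must be an edge.

**Part (b).** The layout of $\Phi$ has $O(N^4s^2)$ items. For $M\ge N^4s^2$, we therefore have $n\le C_0NM$ for an absolute constant $C_0$. A scaffold with fewer than $Nn/C_0\le N^2M$ edges omits some edge $\{a_{t,i},b_{t,j}\}$. If the scaffold covers, Lemma 6 shows that $\psi_{ij}$ cannot be the only satisfiable formula. Discarding $\psi_{ij}$ thus preserves whether the list contains a satisfiable formula.

To decide a formula of size $s$, maintain a list of fewer than $N^2$ of its restrictions. In each round, replace every member by its two restrictions on the next variable. Then apply the discarding step to groups of $N^2$ formulas until fewer than $N^2$ remain. After at most $s$ rounds and $sN^2$ scaffold constructions, all members are constants and the answer is known.

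For fixed large $d$, Lemma 5 permits a constant $N=2^{\Omega(d)}$, with unused coordinates set to zero. Choose $c$ and $d_0$ so that $2^{cd}\le N/C_0$ for $d\ge d_0$. The assumed algorithm then decides satisfiability in polynomial time.

**Part (c).** Take $N=s$ and $M=s^k$ for a constant integer $k\ge6$. Then $n=\Theta(s^{k+1})$ and $d=O(\log s)$. Some $k=O(1/\varepsilon)$ ensures $d\le\varepsilon\log n$, while $Nn/C_0\ge n^{1+1/(2k)}$ for large $s$. Decrease $c$, if necessary, so that $c\varepsilon\le1/(2k)$.

Run the procedure of part (b), rejecting if any returned graph has too many edges. It makes at most $s^3$ calls, which all succeed with probability at least $1-s^3/n\ge1/2$. Discarding formulas never causes an unsatisfiable input to be accepted. Satisfiability is therefore in RP. ∎
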